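# The Pontryagin Maximum Principle and Transversality Conditions for Almost Every Discounted Control-Affine Problem on a Bounded Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural transversality conditions for an infinite-horizon optimal control problem state that the problem is normal and that the adjoint variable vanishes at infinity. They are false in general, and known proofs rely on hypotheses such as concavity in the state or a dominating discount. We prove that they are necessary for almost every smooth control-affine system pointing into a given smooth bounded domain. The discount rate is any positive number, the utility is any $C^2$ function concave in the control, and the control set is a polytope or a smooth convex body. "Almost every" is meant in the sense of prevalence. With two or more controls it can also be taken in the Lebesgue sense, among polynomial systems of any sufficiently high degree. The analogous statement for Baire category is false: we construct an open set of systems in which the conditions fail on a residual subset. For monotone growth models with a uniformly convergent functional and possibly unbounded trajectories, we obtain a version valid for almost every depreciation rate.

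**Key words.** optimal control, infinite horizon, Pontryagin maximum principle, transversality conditions, prevalence, singular extremals

**AMS subject classifications.** 49K15, 49K40, 91B62

## 1. Introduction

The subject of this paper is the following problem (P):

$$\dot x=f(x,u)=f_0(x)+\sum_{i=1}^m u^if_i(x),\qquad u(t)\in U;\tag{1.1}$$

$$x(0)=x_0;\tag{1.2}$$

$$\text{maximize }\ J(x,u)=\int_0^\infty e^{-\rho t}g(x(t),u(t))\,dt.\tag{1.3}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $n,m\ge1$, and controls are measurable. Except in sections 3 and 4, we make three assumptions.

(A1) $U$ is a convex compactum with $0\in\operatorname{int}U$. It is a polytope or has a $C^\infty$ boundary.

(A2) $x_0$ lies in a bounded domain $G$ with $C^\infty$ boundary and closure $K$. The fields $f_j$ are $C^\infty$ on $K$, and $f(x,u)$ points strictly into $G$ for all $x\in\partial G$, $u\in U$.

(A3) $\rho>0$, $g\in C^2(K\times U)$, and $g$ is concave in $u$.

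A system $f=(f_0,\dots,f_m)$ is a point of the separable Fréchet space $\mathcal X=C^\infty(K,\mathbb R^n)^{m+1}$. The systems satisfying (A2) form an open set $\mathcal F\subset\mathcal X$.

Put $\mathcal H(x,t,u,\psi)=\langle\psi,f(x,u)\rangle+e^{-\rho t}g(x,u)$ and $H=\max_{u\in U}\mathcal H$. For an optimal pair $(u_*,x_*)$, the normal-form maximum principle consists of the relations

$$\dot\psi=-f_x(x_*,u_*)^*\psi-e^{-\rho t}g_x(x_*,u_*),\tag{1.4}$$

$$\mathcal H(x_*(t),t,u_*(t),\psi(t))=H(x_*(t),t,\psi(t))\quad\text{for a.a. }t\ge0.\tag{1.5}$$

In applications one adds the stationarity condition

$$H(x_*(t),t,\psi(t))=\rho\int_t^\infty e^{-\rho s}g(x_*(s),u_*(s))\,ds\quad\text{for all }t\ge0\tag{1.6}$$

and the transversality conditions

$$\lim_{t\to\infty}\psi(t)=0,\qquad \lim_{t\to\infty}\langle\psi(t),x_*(t)\rangle=0.\tag{1.7}$$

The general maximum principle [15], [21] gives neither normality nor (1.7), and both can fail [3], [15], [20]. They have been established in two main kinds of situation. The first is structural: concavity or related scaling properties [7], [9], [17], or monotonicity with further sign conditions [3], [4]. In the second, the discount dominates the growth of perturbations of the trajectory [3], [6], [10]; see [5] for normality under more general growth conditions. Conditions expressed through stability theory appear in [18], [22]. Khlopin [19] needs no asymptotic assumptions, but his condition only places $\psi(0)$ in a limiting set of gradients and does not assert normality or (1.7).

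These results leave open whether the counterexamples are exceptional. If they are not, the customary use of (1.4)–(1.7) in nonconcave models with a small discount rate has no justification. We answer this question for the class (A1)–(A3).

We say that (P) has *property* (T) if every optimal pair satisfies (1.4)–(1.7) with some $\psi\in L^1([0,\infty),\mathbb R^n)$.

Null sets in $\mathcal X$ are understood as in [16]. A Borel set is *shy* if some compactly supported probability measure vanishes on all its translates, and subsets of shy sets are also called shy. Shy sets have empty interior, and countable unions of them are shy. A Borel set is shy if it meets every translate of some finite-dimensional subspace in a Lebesgue null set. "Almost every $f$" means every $f$ outside a shy set.

**Theorem 1.** *Let $U$, $G$, $x_0$, $g$, and $\rho$ be as in* (A1)–(A3).

(i) *Problem* (P) *has property* (T) *for almost every $f\in\mathcal F$.*

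(ii) *If $m\ge2$ and $d\ge2n+2$, then* (P) *has property* (T) *for Lebesgue almost every polynomial system $f\in\mathcal F$ of degree at most $d$.*

(iii) *With only $U$, $G$, and $g$ fixed, almost every $f\in\mathcal F$ gives property* (T) *for Lebesgue almost all $(x_0,\rho)\in G\times(0,\infty)$.*

No relation between $\rho$ and the dynamics is required. Optimal trajectories may be chaotic and optimal controls may be singular. The exceptional set depends on the data that are held fixed, and no rate of decay of $\psi$ is claimed beyond summability. Section 2 shows that the exceptional set can be residual in an open part of $\mathcal F$. Therefore no sufficient conditions for (T) that are stable under perturbations of $f$ can yield Theorem 1.

The proof starts from two ideas of Aseev and Kryazhimskiy [3]: penalized finite-horizon approximations, and the use of monotonicity to bound their adjoint variables. We show that almost every system has a monotonicity property with respect to the dynamics itself. Near such a system there is an explicit direction $Y\in\mathcal X$ such that the optimal value for $f+\theta Y$ is nondecreasing in $\theta$, up to a linear term. Moreover, its derivative bounds the $L^1$ norm of the whole adjoint variable. Thus (T) can fail only where the marginal value of $\theta$ is infinite.

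Differentiability of a monotone value function was used by Clarke [13] to prove that almost all programs with inequality constraints are normal. It also underlies Struwe's monotonicity method [23]. Passing from large normal covectors to the Goh condition is an idea of Agrachev and Lee [1]. Our genericity lemma belongs to the line of Bonnard and Kupka [8] and Chitour, Jean, and Trélat [12]. We prove it directly, because steady states and saturated controls have to be included.

Section 3 constructs the approximations. Section 4 applies them to monotone growth models, where the method is simplest. Sections 5 and 6 prove Theorem 1.

## 2. Transversality conditions: A residual counterexample

**Theorem 2.** *Let $n=7$, $m=1$, $U=[-1,1]$. There exist $G$, $g$, $\rho$ as in* (A2), (A3) *and a nonempty open set $\mathcal W\subset\mathcal F$ with the following property. For each $x_0\in G$ and all $f$ in a residual subset of $\mathcal W$, problem* (P) *has a unique optimal pair, and no solution of* (1.4), (1.5) *satisfies $\liminf_{t\to\infty}\|\psi(t)\|=0$.*

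*Proof.* Let $M$ be the suspension of the torus automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. After a rescaling of time, $M$ carries a smooth frame $e_u,e_c,e_s$ such that the flow of $e_c$ multiplies $e_u$ by $e^t$ and $e_s$ by $e^{-t}$. As a parallelizable 3-manifold, $M$ embeds in $\mathbb R^7$ with trivial normal bundle. Take a tubular neighborhood $K=M\times\{z\in\mathbb R^4:\|z\|\le1\}$ and the field $X_0=e_c-z\partial_z$. Declare the frame $e_u,e_c,e_s,\partial_z$ orthonormal, and let $\alpha$ be the 1-form giving the $e_u$-component. Its Lie derivative is $L_{X_0}\alpha=\alpha$.

Choose distinct periodic orbits $\Gamma_+,\Gamma_-$ and a smooth function $a$ that vanishes on both, with $da(e_u)=1$ on $\Gamma_+$ and $da(e_u)=0$ on $\Gamma_-$. Set

$$X=X_0+\varepsilon ae_u,\quad f_1=e_u,\quad f_0=X-f_1,\quad g=\varepsilon a(x)+2u,\quad\rho=1+\varepsilon/2.$$

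The curves $\Gamma_\pm$ are orbits of $X$, with unstable exponents $1+\varepsilon>\rho$ and $1<\rho$. Also,

$$\Omega:=\varepsilon\,da+\rho\alpha-L_X\alpha=\varepsilon\left(\tfrac12\alpha-aL_{e_u}\alpha\right).$$

Since $(L_{e_u}\alpha)(e_u)=0$, there is $\kappa\in(0,1)$, independent of $\varepsilon$, such that $\Omega\ge\varepsilon\alpha/3$ on the cones $\mathcal C=\{v:\|v-\alpha(v)e_u\|\le\kappa\alpha(v)\}$.

The set $M\times\{0\}$ is a transitive hyperbolic attractor of $X_0$ whose basin contains $K$. By the standard theory of such attractors [14], the flow $\varphi_t$ of every field $X$ sufficiently $C^1$-close to $X_0$ has these properties.

(a) The cone field $\mathcal C$ is forward invariant.

(b) There is a forward invariant field of 5-dimensional subspaces $E^s(x)$, $x\in K$, on which $D\varphi_t$ contracts uniformly. The hyperplanes $E(x)=E^s(x)\oplus\mathbb RX(x)$ are close to $\ker\alpha$, hence uniformly transversal to $\mathcal C$, and $D\varphi_t|_E$ is bounded uniformly in $t\ge0$.

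(c) The orbits $\Gamma_\pm$ persist, their exponents vary continuously, and each of them attracts a dense subset of $K$.

Fix a small $\varepsilon>0$ and then a small neighborhood $\mathcal W$ of $(f_0,f_1)$. For $f\in\mathcal W$, write again $X=f_0+f_1$ and define $\Omega$ by the first expression above. We may assume that (a)–(c) hold, that $\rho$ still separates the two unstable exponents, that $\Omega\ge\varepsilon\alpha/4$ on $\mathcal C$, and that $f_1\in\mathcal C$ with $1/2<\alpha(f_1)<3/2$.

For $x\in K$ put $\xi(t)=D\varphi_t(x)f_1(x)$ and $q(t)=e^{-\rho t}\alpha(\xi(t))>0$. Then $\dot q=e^{-\rho t}(\varepsilon\,da-\Omega)(\xi)$, so

$$\int_0^Te^{-\rho t}\varepsilon\,da(\xi(t))\,dt\ge-\frac32+\frac\varepsilon4\int_0^Tq(t)\,dt.\tag{2.1}$$

By (2.1), the function $R(t,x)=\int_t^Te^{-\rho s}\varepsilon a(\varphi_{s-t}x)\,ds$ satisfies $\langle R_x,f_1\rangle\ge-\frac32e^{-\rho t}$. Along any admissible pair, therefore,

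$$\frac d{dt}R(t,x(t))\le-e^{-\rho t}\varepsilon a(x(t))+\frac32e^{-\rho t}(1-u(t)).$$

Let $u_*\equiv1$ and $x_*(t)=\varphi_tx_0$. Integrating and letting $T\to\infty$ gives $J(x,u)\le J(x_*,u_*)-\frac12\int_0^\infty e^{-\rho t}(1-u)\,dt$. Thus $u_*$ is the unique optimal control.

From now on $\xi$ and $q$ refer to $x=x_0$. The sets

$$\mathcal W_k=\Big\{f\in\mathcal W:\ \int_0^Tq\,dt>k\ \text{ and }\ q(T)<1\ \text{ for some }T\Big\}$$

are open. They are also dense. Indeed, by (c), conjugating $f$ by a diffeomorphism close to the identity makes $\Gamma_+$ attract $x_0$. Then $q$ grows exponentially, so $\int_0^{T_1}q\,dt>k$ for some $T_1$. A second, smaller conjugation preserves this inequality and makes $\Gamma_-$ attract $x_0$, so that $q(t)\to0$.

Let $f\in\bigcap_k\mathcal W_k$, and suppose that $\psi$ satisfies (1.4), (1.5), and $\liminf\|\psi\|=0$. For $w\in E(x_*(t))$ and $s>t$,

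$$\langle\psi(t),w\rangle=\langle\psi(s),D\varphi_{s-t}w\rangle+\int_t^se^{-\rho\tau}\varepsilon\,da(D\varphi_{\tau-t}w)\,d\tau.$$

Hence $|\langle\psi(t),w\rangle|\le Ce^{-\rho t}\|w\|$ by (b). Again by (b), $\xi/\alpha(\xi)=cf_1+w$, where $c>0$ and $w\in E$ are bounded in $t$. Condition (1.5) gives $\langle\psi,f_1\rangle\ge-2e^{-\rho t}$. It follows that $\langle\psi(T),\xi(T)\rangle\ge-C'q(T)$ for all $T$. On the other hand, (1.4) and (2.1) give

$$\langle\psi(T),\xi(T)\rangle\le\langle\psi(0),\xi(0)\rangle+\frac32-\frac\varepsilon4\int_0^Tq\,dt.$$

For large $k$ these inequalities contradict $f\in\mathcal W_k$. $\square$

## 3. Finite-horizon approximations

Let $(P_\theta)$ be problem (P) with the dynamics

$$\dot x=f(x,u)+\theta Y(x,u),$$

where $\theta$ ranges over an open interval $\Theta$. Denote its optimal value by $V(\theta)$, and the upper right Dini derivative of $V$ by $D^+V$. In this section and the next, (A1)–(A3) are replaced by a version of the assumptions of [3] that is uniform in $\theta$.

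(B) $G$ is open, $U$ is a convex compactum, and $\rho\ge0$. The maps $f,Y$ are affine in $u$ and $C^1$ in $x$. The functions $g,g_x$ are continuous on $G\times U$, and $g$ is concave in $u$. For all $\theta\in\Theta$ and all controls, the trajectories exist on $[0,\infty)$, and on each finite interval they stay in a common compact subset of $G$. They satisfy

$$e^{-\rho T}\max_{u\in U}|g(x(T),u)|+\int_T^\infty e^{-\rho t}|g(x(t),u(t))|\,dt\le\omega(T),\tag{3.1}$$

where $\omega(T)\to0$ as $T\to\infty$.

Consider maximizing $\int_0^T\gamma(t,x,u)\,dt$ under the dynamics of $(P_\theta)$, with free terminal state. Given a control, let $\psi$ solve $\dot\psi=-(f_x+\theta Y_x)^*\psi-\gamma_x$, $\psi(T)=0$. The variational equation shows that, with the control fixed,

$$\frac{\partial}{\partial\theta}\int_0^T\gamma(t,x,u)\,dt=\int_0^T\langle\psi,Y(x,u)\rangle\,dt.\tag{3.2}$$

If the control is optimal, we call $(u,x,\psi)$ an *optimal triple* for $(\theta,\gamma,T)$. All integrands used below are concave in $u$, so optimal triples exist [11, Theorem 9.3.i]. By [21], they satisfy the normal-form maximum condition, and the maximized Hamiltonian is absolutely continuous along them with derivative $\gamma_t$.

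**Lemma 1.** *Assume* (B). *Suppose that $\int_0^T\langle\psi,Y\rangle\,dt\ge-C$ for every optimal triple for $(\theta,e^{-\rho t}g,T)$ with $\theta\in\Theta$ and $T\in\mathbb N$. Then $V(\theta)+C\theta$ is nondecreasing.*

*Proof.* The value $V_T$ of the truncated problem is continuous in $\theta$. By (3.2), its lower right Dini derivative is everywhere at least $-C$. Hence $V_T(\theta)+C\theta$ is nondecreasing. Finally, $|V-V_T|\le\omega(T)$. $\square$

The next lemma modifies the scheme of [3, section 3]. In our approximating problems the parameter can be increased, at a price slightly above its marginal value.

**Lemma 2.** *Assume* (B). *Let $D^+V(\theta)\le D$, where $D\in\mathbb R$, and let $(u_*,x_*)$ be optimal in $(P_\theta)$. Then there exist $\theta_k\to\theta$, integers $T_k\to\infty$, smooth functions $\pi_k(t,u)$, and optimal triples $(u_k,x_k,\psi_k)$ for $(\theta_k,e^{-\rho t}g-\pi_k,T_k)$ such that*

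(i) *$\pi_k$ and its partial derivatives up to order two are bounded by $e^{-(\rho+1)t}/k$ on $[0,\infty)\times U$;*

(ii) *$\int_0^{T_k}\langle\psi_k,Y(x_k,u_k)\rangle\,dt\le D+2/k$;*

(iii) *if $\{\psi_k(0)\}$ is bounded, then a subsequence of $(x_k,\psi_k)$ converges locally uniformly to $(x_*,\psi)$, where $\psi$ satisfies* (1.4)–(1.6) *for $(P_\theta)$.*

*Proof.* Choose $\eta_k\in(0,1/k)$ with $\theta+\eta_k\in\Theta$ and

$$V(\theta+h)\le V(\theta)+(D+1/k)h\quad\text{for }0\le h\le\eta_k.$$

Take a smooth compactly supported $z_k$ with $\int_0^\infty e^{-(\rho+1)t}\|z_k-u_*\|^2dt\le1/k$. Put

$$\pi_k(t,u)=\varepsilon_ke^{-(\rho+1)t}\|u-z_k(t)\|^2,$$

where $\varepsilon_k\in(0,\eta_k/3)$ is small enough for (i). Then choose an integer $T_k\ge k$ with $\omega(T_k)\le\varepsilon_k/k$.

Problem $(Q_k)$ is to maximize

$$\int_0^{T_k}\big[e^{-\rho t}g(x,u)-\pi_k(t,u)\big]dt-(D+2/k)h$$

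over $h\in[0,\eta_k]$ and the admissible pairs of $(P_{\theta+h})$. The existence theorem, with $h$ treated as a constant state, provides a solution $(h_k,u_k,x_k)$. It determines an optimal triple with $\theta_k=\theta+h_k$.

At $(0,u_*,x_*)$ the functional is at least $V(\theta)-2\varepsilon_k/k$. At the solution it is at most

$$V(\theta)+\frac{\varepsilon_k}k-\frac{h_k}k-\int_0^{T_k}\pi_k(t,u_k)\,dt.$$

Consequently,

$$h_k\le3\varepsilon_k<\eta_k,\qquad\int_0^{T_k}e^{-(\rho+1)t}\|u_k-z_k\|^2dt\le3/k.$$

The first inequality shows that $h_k$ can be increased, so (3.2) gives (ii). The second gives $u_k\to u_*$ in $L^2$ on finite intervals. Along a subsequence, $u_k\to u_*$ a.e. and $x_k\to x_*$ locally uniformly.

If $\{\psi_k(0)\}$ is bounded, we may assume that it converges. Then $\psi_k$ converges locally uniformly to a solution $\psi$ of (1.4), and the maximum condition passes to the limit because $\pi_k\to0$. The maximized Hamiltonian of the $k$th triple equals

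$$H_k(t)=H_k(T_k)+\int_t^{T_k}\big[\rho e^{-\rho s}g(x_k,u_k)+\partial_s\pi_k(s,u_k)\big]ds.$$

Since $\psi_k(T_k)=0$, conditions (3.1) and (i) give $H_k(T_k)\to0$. They also justify passing to the limit in the integral, which yields (1.6). $\square$

## 4. Case of monotone problems

In growth models, $x$ is a vector of capital stocks and

$$\dot x=f(x,u)-\delta x,\tag{4.1}$$

where $\delta$ is the depreciation rate. For monotone models, the second condition in (1.7) is derived in [3, Corollary 4] under hypotheses that include two strong ones. No stock may ever decrease, and all entries of the Jacobian must have a positive lower bound. For almost every $\delta$, neither is needed. In this section the optimal value is written $V(\delta)$, and vector inequalities are componentwise.

**Theorem 3.** *Let $G$ be the open positive orthant, and let the family* (4.1) *satisfy* (B) *for $\delta$ in an open interval. Assume that $g_x\ge0$ and $\partial f^i/\partial x^j\ge0$ for $i\ne j$ on $G\times U$. Then $V$ is nonincreasing. At every $\delta$ where $V$ has a finite derivative, and hence for almost every $\delta$, each optimal pair satisfies* (1.4)–(1.6) *for system* (4.1) *with some $\psi\ge0$ such that*

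$$\int_0^\infty\langle\psi(t),x_*(t)\rangle\,dt\le-V'(\delta).\tag{4.2}$$

*If the entries $\partial f^i/\partial x^i$ are bounded below along this pair, then $\langle\psi(t),x_*(t)\rangle\to0$.*

*Proof.* Take $\theta=-\delta$ and $Y(x,u)=x$. The forward transition matrices of the variational equation have nonnegative entries, and $g_x\ge0$. Hence the adjoint variables of the triples in Lemmas 1 and 2 are nonnegative. Lemma 1 applies with $C=0$.

Lemma 2 with $D=-V'(\delta)$ gives $\int_0^{T_k}\langle\psi_k,x_k\rangle\,dt\le D+2/k$. On $[0,1]$ the coordinates of $x_k$ have a common positive lower bound, so $\{\psi_k\}$ is bounded in $L^1[0,1]$. By the adjoint equation and Gronwall's lemma, $\{\psi_k(0)\}$ is bounded. Lemma 2(iii) provides $\psi\ge0$, and Fatou's lemma gives (4.2).

Put $s(t)=\langle\psi(t),x_*(t)\rangle$. Under the last hypothesis, the adjoint equation and the sign conditions imply $\dot s\le Cs+\langle\psi,\dot x_*\rangle$ for some $C\ge0$. By (1.5), (1.6), and (3.1), $|\langle\psi,\dot x_*\rangle|\le(1+\rho)\omega(t)$ a.e. Therefore $s(t)\le e^Cs(\tau)+o(1)$ as $t\to\infty$, uniformly for $\tau\in[t-1,t]$. Integrating over $\tau$ and using (4.2), we get $s(t)\to0$. $\square$

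## 5. Normal-form maximum principle near nondegenerate systems

We return to (A1)–(A3). The adjoint variable now has no sign, and we need another way to make $\int\langle\psi,Y\rangle\,dt$ dominate $\|\psi\|$. Strengthening the controls does this except near singular extremals. Those will be handled by second-order conditions.

A *singular extremal* of $f$ is a triple $(u,x,\psi)$ on $[0,1]$, where $u$ is a control, $x$ is a corresponding trajectory in $K$, and

$$\dot\psi=-f_x(x,u)^*\psi,\qquad\psi\ne0,\qquad\langle\psi,f_i(x)\rangle\equiv0\quad(i=1,\dots,m).$$

With $[P,R]=R'P-P'R$, define the *test fields* to be

$$W=[f_1,[f_1,f_0]]\ \text{ if }m=1;\qquad W=[f_i,f_j],\ \ 1\le i\ne j\le m,\ \text{ if }m\ge2.$$

If $U$ is a polytope, fix a finite union $\mathcal A$ of hyperplanes containing every proper affine subspace spanned by vertices of $U$. Otherwise put $\mathcal A=\partial U$.

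We call $f\in\mathcal F$ *nondegenerate* if every singular extremal has the following two properties for a.a. $t$: $u(t)\notin\mathcal A$, and $\langle\psi(t),W(x(t))\rangle\ne0$ for at least one test field $W$.

We also need a name for pieces of optimal triples. Suppose that $(u,x)$ maximizes

$$\int_0^1\gamma(t,x,u)\,dt+\Phi(x(1))$$

for the system $f$ and some fixed initial state in $G$. Here $\Phi\in C^2(G)$ is arbitrary and $\|\gamma\|_{C^2([0,1]\times K\times U)}\le\beta$. Let $\dot\psi=-f_x^*\psi-\gamma_x$ and $\psi(1)=\Phi_x(x(1))$. Then $(u,x,\psi)$ is called a *$\beta$-process* of $f$. Multiplying the functional by $c>0$ multiplies both $\psi$ and $\beta$ by $c$.

The conclusions of the next lemma are the Goh and generalized Legendre–Clebsch conditions (see [2]). We need them for a weak limit of optimal controls. The limit need not be optimal, and the approximating controls may oscillate on $\partial U$.

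**Lemma 3.** *Let $f^k,f\in\mathcal F$ with $f^k\to f$ in $C^2$. Let $(u_k,x_k,\psi_k)$ be $\beta_k$-processes of $f^k$ with $\beta_k\to0$. Suppose that $u_k\to u$ weakly\* and $(x_k,\psi_k)\to(x,\psi)$ uniformly, where $(u,x,\psi)$ is a singular extremal of $f$. Then, for a.a. $t$ with $u(t)\notin\mathcal A$ and every test field $W$,*

$$\langle\psi,W(x)\rangle=0\ \text{ if }m\ge2,\qquad\langle\psi,W(x)\rangle\le0\ \text{ if }m=1.$$

*Proof. Step 1: admissible variations.* Write $\hat u=(1,u)\in\mathbb R^{1+m}$. We construct a bounded Borel matrix function $N(u)$ and, for $u\in U$ and $v=(v^0,v')\in\mathbb R^{1+m}$, a smooth curve $u_\varepsilon\in U$ with $u_0=u$ and

$$\frac d{d\varepsilon}\Big|_{\varepsilon=0}\big(1+\varepsilon\langle\hat u,v\rangle\big)\hat u_\varepsilon=N(u)v.\tag{5.1}$$

If $U$ is a polytope with vertices $a_j$, choose a Borel convex representation $u=\sum\lambda_j(u)a_j$ and put

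$$N(u)=\sum_j\lambda_j(u)\hat a_j\hat a_j^*,\qquad u_\varepsilon=\frac{\sum_j\lambda_j(u)(1+\varepsilon\langle\hat a_j,v\rangle)a_j}{1+\varepsilon\langle\hat u,v\rangle}.$$

Otherwise let $U=\{p\ge0\}$, where $p$ is smooth, positive inside $U$, and $\nabla p\ne0$ on $\partial U$. Put

$$\Lambda=(p+\|\nabla p\|^2)I-\nabla p\,\nabla p^*,\qquad N(u)=\hat u\hat u^*+\operatorname{diag}(0,\Lambda(u)).$$

Let $u_\varepsilon$ be the flow of the field $\Lambda(\cdot)v'$, which is tangent to $\partial U$. In both cases (5.1) holds. The $\varepsilon$-derivatives of $u_\varepsilon$ are uniformly bounded for bounded $v$ and small $|\varepsilon|$.

Pass to a subsequence along which $N(u_k)\to\bar N$ weakly\*. We claim that $\bar N(t)$ is invertible for a.a. $t$ with $u(t)\notin\mathcal A$.

For a polytope we may assume that $\lambda_j(u_k)\to\bar\lambda_j$ weakly\*. Then $u=\sum\bar\lambda_ja_j$ and $\bar N=\sum\bar\lambda_j\hat a_j\hat a_j^*$. If $u(t)\notin\mathcal A$, the vertices with $\bar\lambda_j(t)>0$ affinely span $\mathbb R^m$, which proves the claim.

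In the smooth case, $\bar N(t)=\int N\,d\nu_t$ for a probability measure $\nu_t$ on $U$ with barycenter $u(t)$ (a Young measure). Let $c=(c^0,c')\ne0$ lie in the kernel of $\bar N(t)$. Both summands of $N$ are positive semidefinite, so $\langle c,\hat w\rangle=0$ and $\Lambda(w)c'=0$ for $\nu_t$-a.a. $w$. Hence $c'\ne0$, $p(w)=0$, and $c'$ is parallel to $\nabla p(w)$. The hyperplane $c^0+\langle c',\cdot\rangle=0$ therefore supports $U$. It contains the barycenter, so $u(t)\in\partial U$.

*Step 2: the second variation.* Let $v\in L^\infty([0,1],\mathbb R^{1+m})$ and $w_k=N(u_k)v$, so that $w_k^0=\langle\hat u_k,v\rangle$. Vary the control and the time together:

$$\frac{dx}{ds}=(1+\varepsilon w_k^0)f^k(x,(u_k)_\varepsilon),\qquad\frac{dt}{ds}=1+\varepsilon w_k^0,$$

with $x(0)=x_k(0)$ and $t(0)=0$. If $\int_0^1w_k^0\,ds=0$, this defines an admissible pair on $0\le t\le1$ for small $|\varepsilon|$. Its payoff $I(\varepsilon)$, written as an integral in $s$, is $C^2$ and has a maximum at $0$.

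The first two $\varepsilon$-derivatives $\xi_k,\zeta_k$ of $x$ at $\varepsilon=0$ vanish at $s=0$ and satisfy

$$\dot\xi_k=f^k_x\xi_k+\sum_{j=0}^mw_k^jf_j^k,$$

$$\dot\zeta_k=f^k_x\zeta_k+f^k_{xx}(\xi_k,\xi_k)+2\sum_{j=0}^mw_k^j(f_j^k)'\xi_k+\sum_{i=1}^mr_k^if_i^k,$$

with uniformly bounded $r_k^i$. Suppose also that $\xi_k(1)=0$. Then the Hessian of $\Phi$ does not enter $I''(0)$, and $I''(0)=\langle\psi_k(1),\zeta_k(1)\rangle+O(\beta_k)$. Since $\langle\psi_k,f_i^k\rangle\to0$ uniformly for $i\ge1$, we obtain

$$Q_k(v):=\int_0^1\Big\langle\psi_k,\ f^k_{xx}(\xi_k,\xi_k)+2\sum_{j=0}^mw_k^j(f_j^k)'\xi_k\Big\rangle ds\le o(1).\tag{5.2}$$

This holds uniformly over bounded sets of $v$ satisfying the $n+1$ linear conditions $\int_0^1 w_k^0\,ds=0$, $\xi_k(1)=0$.

For fixed $v$, we have $w_k\to w=\bar Nv$ weakly\*, and $\xi_k$ converges uniformly to the solution of $\dot\xi=f_x\xi+\sum w^jf_j$, $\xi(0)=0$. Hence

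$$Q_k(v)\to Q(w):=\int_0^1\Big\langle\psi,\ f_{xx}(\xi,\xi)+2\sum_{j=0}^mw^jf_j'\xi\Big\rangle dt.$$

On a space of dimension $n+2$ these quadratic forms converge uniformly on the unit sphere. For each $k$, that sphere contains a vector satisfying the $n+1$ conditions. Thus (5.2) implies the following.

(∗) If $\bar N^{-1}$ exists and is bounded on a measurable set $S$, then $Q$ is not positive definite on any $(n+2)$-dimensional space of bounded functions $w$ vanishing outside $S$.

*Step 3: localization.* By Step 1, countably many such sets $S$ cover almost all of $\{t:u(t)\notin\mathcal A\}$. It is enough to prove the conclusion at a density point $t_0\in(0,1)$ of one of them. For small $r>0$ put

$$\mu_r(t)=\frac{|S\cap[t_0,t]|}{|S\cap[t_0,t_0+r]|}\quad\text{on }[t_0,t_0+r],$$

and extend $\mu_r$ by constants. For $\chi\in C_c^\infty((0,1),\mathbb R^m)$ let $y=\chi\circ\mu_r$ and $w=(0,\dot y)$. Then $w$ is bounded and vanishes a.e. outside $S$. Moreover, $\int\|y\|\,dt=O(r)$ and $\int\|\dot y\|\,dt=O(1)$. We have

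$$\xi=\sum_iy^if_i+\eta,\qquad\dot\eta=f_x\eta+\sum_iy^ib_i,\qquad b_i=[f_i,f(\cdot,u)],$$

so $\eta=O(r)$ uniformly on $[0,1]$.

Let $m\ge2$, and let only the components $\chi^i,\chi^j$ be nonzero. Substitution in $Q$ gives

$$Q(w)=-2\big\langle\psi(t_0),[f_i,f_j](x(t_0))\big\rangle\int_0^1(\chi^i)'\chi^j\,ds+O(r).$$

If the coefficient were nonzero, we could let $\chi^i$ range over a space of dimension $n+2$ and take $\chi^j=\pm(\chi^i)'$ with the appropriate sign. For small $r$ this contradicts (∗).

Let $m=1$. Integrate by parts the two terms of $Q$ containing $\dot y$. The coefficient of $y^2$ becomes

$$\langle\psi,f_{xx}(f_1,f_1)-2f_1'b_1\rangle-\frac d{dt}\langle\psi,f_1'f_1\rangle=\langle\psi,[f_1,b_1]\rangle=\langle\psi,W\rangle.$$

The remaining terms are $O\big(\int(|y|\,\|\eta\|+\|\eta\|^2)\,dt\big)=O(r^2)$. Since $\mu_r(t_0+rs)\to s$ uniformly for $s\in[0,1]$,

$$r^{-1}Q(w)\to\langle\psi(t_0),W(x(t_0))\rangle\int_0^1\chi^2ds.$$

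By (∗), the coefficient cannot be positive. $\square$

We can now state the inequality that replaces positivity of the adjoint variable.

**Lemma 4.** *Let $\bar f\in\mathcal F$ be nondegenerate. There exist an open neighborhood $\mathcal N\subset\mathcal F$ of $\bar f$, a system $Y\in\mathcal X$, and $L>0$ such that every $\beta$-process of every $f\in\mathcal N$ satisfies*

$$\max_{[0,1]}\|\psi\|\le L\Big(\int_0^1\langle\psi,Y(x,u)\rangle\,dt+L\beta\Big).\tag{5.3}$$

*One can take $Y=\sum_{i=1}^mu^i\bar f_i$ if $m\ge2$, and $Y=u\bar f_1-\kappa[\bar f_1,[\bar f_1,\bar f_0]]$ with some $\kappa>0$ if $m=1$.*

*Proof.* Let $Y_1=\sum u^i\bar f_i$. Let $Y_2=0$ if $m\ge2$, and $Y_2=-[\bar f_1,[\bar f_1,\bar f_0]]$ if $m=1$.

Suppose that, for every $k$, the assertion fails for $Y=Y_1+Y_2/k$, $L=k^3$, and the $C^2$-neighborhood of radius $k^{-2}$. After normalization we obtain $\beta_k$-processes of systems $f^k$ with $\max\|\psi_k\|=1$ and

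$$\int_0^1\langle\psi_k,Y_1\rangle\,dt+\frac1k\int_0^1\langle\psi_k,Y_2\rangle\,dt+k^3\beta_k<k^{-3}.$$

The integrals are bounded, so $\beta_k=O(k^{-3})$.

Let $\phi_k$ be the vector with components $\langle\psi_k,f_i^k(x_k)\rangle$, $i=1,\dots,m$. The set $U$ contains a ball of radius $c>0$ about the origin, so the maximum condition gives $\langle\phi_k,u_k\rangle\ge c\|\phi_k\|-2\beta_k$. Also, $\langle\psi_k,Y_1\rangle=\langle\phi_k,u_k\rangle+O(k^{-2})$. Consequently,

$$kc\int_0^1\|\phi_k\|\,dt+\int_0^1\langle\psi_k,Y_2\rangle\,dt\le O(1/k).\tag{5.4}$$

Along a subsequence, $u_k$ converges weakly\* and $(x_k,\psi_k)$ converges uniformly. By (5.4), the limit is a singular extremal of $\bar f$ with $\int_0^1\langle\psi,Y_2\rangle\,dt\le0$.

For $m\ge2$, Lemma 3 contradicts nondegeneracy. For $m=1$, Lemma 3 and nondegeneracy give $\langle\psi,Y_2\rangle>0$ a.e., which is again a contradiction. $\square$

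The objects $\mathcal N$, $Y$, $L$ do not depend on $g$, $\rho$, or $x_0$.

**Theorem 4.** *Let $U$, $G$, $x_0$, $g$, $\rho$ be as in* (A1)–(A3), *and let $\mathcal N$, $Y$, $L$ be as in Lemma* 4. *Suppose that $f+\theta Y\in\mathcal N$ for all $\theta\in\Theta$. Then there is a constant $C$ such that*

(i) *$V(\theta)+C\theta$ is nondecreasing on $\Theta$;*

(ii) *if $D^+V(\theta)<\infty$, then every optimal pair of $(P_\theta)$ satisfies* (1.4)–(1.6) *with some $\psi$ for which*

$$\sum_{j=0}^\infty\max_{[j,j+1]}\|\psi\|\le L\big(D^+V(\theta)+C\big).\tag{5.5}$$

*In particular, $(P_\theta)$ has property* (T) *for almost all $\theta\in\Theta$.*

*Proof.* Assumption (B) holds on every interval with compact closure in $\Theta$. Let $\gamma$ be $e^{-\rho t}g$ or one of the integrands $e^{-\rho t}g-\pi_k$ of Lemma 2. Its $C^2$ norm on $[j,j+1]\times K\times U$ is at most $Me^{-\rho j}$, where $M$ depends only on $g$ and $\rho$.

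Let $(u,x,\psi)$ be an optimal triple for $(\theta,\gamma,T)$ with $T\in\mathbb N$. Its restriction to $[j,j+1]$ is, after a time shift, an $Me^{-\rho j}$-process. To see this, take for $\Phi$ the payoff on $[j+1,T]$ under the fixed control $u$, as a function of the state at time $j+1$. Summing (5.3) over $j$ gives

$$0\le\sum_{j=0}^{T-1}\max_{[j,j+1]}\|\psi\|\le L\Big(\int_0^T\langle\psi,Y\rangle\,dt+C\Big),\qquad C=\frac{LM}{1-e^{-\rho}}.\tag{5.6}$$

Lemma 1 now gives (i).

Apply Lemma 2 with $D=D^+V(\theta)$. By Lemma 2(ii), the right-hand side of (5.6) for the $k$th triple is at most $L(D+2/k+C)$. Thus $\{\psi_k(0)\}$ is bounded. Lemma 2(iii) and passage to the limit in each partial sum give (ii).

Finally, (5.5) implies $\psi\in L^1$ and $\psi(t)\to0$. Since $x_*$ is bounded, (1.7) follows. By (i) and Lebesgue's theorem, $D^+V$ is finite almost everywhere. $\square$

For $m\ge2$ the parameter has a simple meaning. If $f$ is nondegenerate, then the system $\dot x=f_0(x)+r\sum u^if_i(x)$ gives property (T) for almost every gain $r$ near $1$.

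## 6. Almost every system is nondegenerate

Singular controls are only measurable, so the relations they satisfy cannot be differentiated repeatedly. The next lemma replaces them by smooth controls. A smooth function is *flat* at a point if it vanishes there together with all its derivatives.

**Lemma 5.** *Let $F(z,u)$ and $R(z,u)$ be $C^\infty$ maps. Let $z$ be an absolutely continuous solution of $\dot z=F(z,u(t))$ with $u$ measurable. Suppose that $R(z(t),u(t))=0$ on a set $S$ of positive measure. Then there exist $t_0\in S$ and a smooth function $v$ with $v(0)=u(t_0)$ such that $R(\zeta(t),v(t))$ is flat at $0$, where $\dot\zeta=F(\zeta,v)$ and $\zeta(0)=z(t_0)$.*

*Proof.* Put $P(t)=(z(t),u(t))$. Among the embedded submanifolds that contain $P(t)$ for $t$ in a subset of $S$ of positive measure, choose one, $M$, of least dimension. Replace $S$ by that subset.

A smooth function on $M$ that vanishes on $P(S)$ is flat at $P(t)$ for a.a. $t\in S$. Otherwise, the function or one of its derivatives would vanish with nonzero differential at $P(t)$ for a set of $t$ of positive measure. Its regular zero set would contradict the choice of $M$.

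Shrinking $S$ and $M$, we may assume that the projection $\pi:(z,u)\mapsto z$, restricted to $M$, has the same rank at all points of $P(S)$. We may also assume that $M$ has coordinates $(a,b)$ ranging over a box, where $a$ consists of components of $z$ and their number equals that rank. Then $\pi_b=0$ on $P(S)$, so $\pi_b$ is flat at $P(t)$ for a.a. $t\in S$.

Let $F^a$ be the part of $F$ corresponding to $a$. We claim that

$$F=\pi_aF^a\quad\text{at }P(t)\text{ for a.a. }t\in S.\tag{6.1}$$

Let $\mu$ be the image of Lebesgue measure on $S$ under $t\mapsto(t,b(t))\in\mathbb R^q$. As for any finite Borel measure on $\mathbb R^q$, the ball of radius $r$ about $\mu$-almost any point has measure at least $r^{q+1}$ for all small $r$. So for a.a. $t\in S$ and small $r$ there is $t_r\in S$ with

$$r^{q+1}/3\le|t_r-t|\le r,\qquad\|b(t_r)-b(t)\|\le r.$$

If $z$ is differentiable at $t$ and $\pi_b$ is flat at $P(t)$, it follows that

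$$z(t_r)=\pi(a(t_r),b(t))+o(|t_r-t|).$$

Subtracting $z(t)$ and dividing by $t_r-t$ proves (6.1).

Hence $F-\pi_aF^a$ and $R|_M$ are flat at $P(t_0)$ for some $t_0\in S$. Starting from this point, solve $\dot a=F^a(a,b)$, $\dot b=0$. We obtain a smooth curve $(\tilde\zeta,v)$ in $M$ along which $d\tilde\zeta/dt-F(\tilde\zeta,v)$ and $R(\tilde\zeta,v)$ are flat at $0$. By Gronwall's lemma, $\zeta-\tilde\zeta$ is flat at $0$. $\square$

Let $\mathcal P_d\subset\mathcal X$ be the space of polynomial systems of degree at most $d$.

**Lemma 6.** *The degenerate systems in $\mathcal F$ are contained in a Borel set that meets every translate of $\mathcal P_{2n+2}$ in a Lebesgue null set.*

*Proof.* We use a dimension count. Let $\Pi$ be a manifold of parameters that include a point $x\in G$, and let $\mathcal J$ be the space of $(2n+2)$-jets of systems at a point. Let $\Sigma\subset\Pi\times\mathcal J$ be a countable union of submanifolds of codimension greater than $\dim\Pi$. Consider the systems whose jet at $x$, together with some value of the parameters, lies in $\Sigma$. They form an $F_\sigma$ set, since $\Sigma$ is $\sigma$-compact.

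For fixed $f$, taking the jet of $f+\tilde f$ at $x$ defines a diffeomorphism of $\Pi\times\mathcal P_{2n+2}$ onto $\Pi\times\mathcal J$. The exceptional polynomials $\tilde f$ thus form a smooth image of manifolds of dimension less than $\dim\mathcal P_{2n+2}$, which is a null set. It is therefore enough to show that degeneracy leads to one of finitely many situations with more independent conditions than parameters.

A degenerate system has a singular extremal and a set $S\subset(0,1]$ of positive measure on which one of the following holds.

(I) $u(t)$ belongs to a fixed smooth hypersurface $\{p=0\}$, namely $\partial U$ or one of the hyperplanes of $\mathcal A$.

(II) $\langle\psi,W(x)\rangle=0$ for all test fields.

By (A2), $x(t)\in G$ for $t>0$. After shrinking $S$, one of three cases holds throughout $S$.

*Case 1: $\dot x\ne0$, and $f_0(x),\dots,f_m(x)$ are collinear.* We may assume that a component $Z^a$ of one field $Z=f_j$ does not vanish on $x(S)$. If $n\ge2$, choose $l\ne j$ and $b\ne a$, and put $\mu=f_l^b-f_l^aZ^b/Z^a$. If $n=1$, singularity forces $f_i(x)=0$ for $i\ge1$, so $Z=f_0$, and we put $\mu=f_1$.

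In either case $\mu(x(t))=0$ on $S$, and $\dot x$ is a nonzero multiple of $Z(x)$. By induction, the iterated derivatives $L_Z^k\mu$, $k=0,\dots,n$, vanish at $x(t)$ for a.a. $t\in S$. The $k$th of these conditions contains, with coefficient one, the $k$th derivative of $f_l^b$ (or $f_1$) in the direction $Z(x)$, and the earlier conditions do not. So there are $n+1$ independent conditions and $n$ parameters.

In the other two cases we apply Lemma 5 to $z=(x,\psi)$. The relations are $\langle\psi,f_i(x)\rangle=0$ for $i\ge1$, together with (I) or (II), and in Case 3 also $f(x,u)=0$. We obtain a smooth control $v(t)$ and a solution, again denoted $(x(t),\psi(t))$, for which all the relations are flat at $0$. Write $x=x(0)$, $\psi=\psi(0)\ne0$, $u=v(0)$, and $X=f(\cdot,u)$.

*Case 2: $\dot x\ne0$, and some $f_i(x)$, $i\ge1$, is not collinear with $\dot x$.* Put $\ell=2n$. The parameters are $x$, $\psi$, and the Taylor polynomial of $v$ of degree $\ell$. Their number is $2n+(m-1)(\ell+1)$ under (I) and $2n+m(\ell+1)$ under (II).

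The conditions are that the Taylor coefficients of orders $0,\dots,\ell$ of $h_j(t)=\langle\psi(t),f_j(x(t))\rangle$ vanish for $j=1,\dots,m$. Under (II) we add those of $\langle\psi(t),W(x(t))\rangle$, where for $m\ge2$ we take $W=[f_i,f_l]$ with a fixed $l\ne i$, $l\geq 1$. These conditions involve jets of order at most $\ell+2$. Their number exceeds the number of parameters by $\ell+1-2n=1$. It remains to check their independence.

Choose a vector $e$ with $\langle\psi,e\rangle=1$, and smooth functions $\tau,\sigma$ near $x$ with

$$\tau(x(t))=t,\qquad\sigma(x(t))=0,\qquad d\sigma(f_i(x))=1.$$

For $0\le k\le\ell$, vary $f_j$ by $\tau^ke$ and $f_0$ by $-u^j\tau^ke$. This changes $f(\cdot,v(t))$ by $(v^j(t)-u^j)\tau^ke$, so the first variations of $x(t)$ and $\psi(t)$ are $O(t^{k+1})$. Hence $h_j$ changes by $t^k+O(t^{k+1})$, and the other functions $h_{j'}$ change by $O(t^{k+1})$. These variations act on the coefficients of $h_1,\dots,h_m$ by an invertible triangular matrix.

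Under (II) we use further variations. If $m=1$, vary $f_0$ by $\frac12\tau^k\sigma^2e$. If $m\ge2$, vary $f_l$ by $\tau^k\sigma e$ and $f_0$ by $-v^l(\tau)\tau^k\sigma e$. In both cases the change of $f(\cdot,v(t))$ vanishes at $x(t)$ together with its first derivatives. Thus $x(t)$, $\psi(t)$, and all $h_j$ are unchanged, whereas $\langle\psi(t),W(x(t))\rangle$ changes by $t^k+O(t^{k+1})$. Independence follows.

*Case 3: $\dot x=0$.* Here $X(x)=0$. If $f_i(x)=0$ for all $i\ge1$, then also $f_0(x)=0$. This gives $n(m+1)>n$ conditions with $x$ as the only parameter.

Otherwise fix $i\ge1$ with $f_i(x)\ne0$, and choose $W$ as in Case 2. Put $A=X'(x)$ and $B=(f_1(x),\dots,f_m(x))$. Let $\hat B=B$ under (I) and $\hat B=(B,W(x))$ under (II), and let $\hat m$ be the number of columns of $\hat B$. The parameters $(x,u)$ range over a manifold of dimension $n+\hat m-1$.

Since $f_i(x)\ne0$, the entries of $X(x)$, $A$, and $\hat B$ are independent functions of the jet. The equation $X(x)=0$ gives $n$ conditions. It remains to place $(A,\hat B)$ in a semialgebraic set of codimension at least $\hat m$. Since $f(x(t),v(t))$ is flat, so are $x(t)-x$, $B(v(t)-u)$, and $\psi(t)^*\hat B$.

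If $\operatorname{rank}B=m$, then $v(t)-u$ is flat, and so $\psi^*A^k\hat B=0$ for all $k\ge0$. Hence some left eigenvector of $A$ annihilates $\hat B$. A real eigenvector imposes $n+\hat m$ independent linear conditions on $(A,\hat B)$, while its direction and eigenvalue supply $n$ parameters. For a nonreal eigenvalue both numbers double. The codimension is at least $\hat m$.

If $\operatorname{rank}B=b<m$, we use only $\psi^*\hat B=0$ and $\psi^*AB=0$. Put $q=n-b\ge1$. Matrices $B$ of rank $b$ have codimension $q(m-b)$. Given $B$, the direction of $\psi$ has $q-1$ parameters, and $b+\hat m-m$ further linear conditions remain. The codimension is at least

$$q(m-b)+b+\hat m-m-(q-1)=\hat m+(q-1)(m-b-1)\ge\hat m.\qquad\square$$

*Proof of Theorem 1.* By Lemma 6, the degenerate systems form a shy set. Since $\mathcal X$ is separable and metrizable, countably many of the neighborhoods $\mathcal N$ from Lemma 4 cover all nondegenerate systems. Fix one of them, with its direction $Y$.

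The optimal value $V(f,x_0,\rho)$ is continuous, being a locally uniform limit of finite-horizon values. Hence

$$\mathcal E=\Big\{(f,x_0,\rho):\ f\in\mathcal N,\ \ \limsup_{h\downarrow0}\frac{V(f+hY,x_0,\rho)-V(f,x_0,\rho)}h=+\infty\Big\}$$

is a Borel set. By Theorem 4, property (T) holds for $f\in\mathcal N$ whenever $(f,x_0,\rho)\notin\mathcal E$. By the same theorem, for fixed $(x_0,\rho)$ the section of $\mathcal E$ meets every line parallel to $Y$ in a null set. This section is therefore shy, and (i) follows by taking a countable union.

For (ii), Lemma 6 and Fubini's theorem show that Lebesgue almost every system in $\mathcal P_d\cap\mathcal F$ is nondegenerate. Cover these systems by countably many neighborhoods $\mathcal N$ with centers $\bar f\in\mathcal P_d$. For $m\ge2$, the direction $Y=\sum u^i\bar f_i$ also belongs to $\mathcal P_d$. By Fubini's theorem, the corresponding sections of $\mathcal E$ are null in $\mathcal P_d$.

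For (iii), consider the set of $f\in\mathcal N$ for which $\{(x_0,\rho):(f,x_0,\rho)\in\mathcal E\}$ has positive measure. This set is Borel. By Fubini's theorem it is null on every line parallel to $Y$, so it is shy. A countable union completes the proof. $\square$
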